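\documentclass[letterpaper,10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,enumitem}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{example}[definition]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\rR}{\mathrm{R}}
\newcommand{\rL}{\mathrm{L}}
\newcommand{\inn}{\mathrm{in}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\sgn}{sgn}
\allowdisplaybreaks

\title{Stability and convergence of resolvent products for port-Hamiltonian systems with a moving interface}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
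We study two linear systems of two conservation laws coupled by a moving interface. Kilian, Maschke, Mironchenko and Wirth proved Kato-stability for certain diagonal, proportional energy densities and a reflecting interface, and asked when an evolution family is generated. We allow arbitrary coercive Lipschitz densities, all passive boundary and interface conditions of their model, and any $\mathcal{C}^1$ interface path, with no restriction on its speed. We prove Kato's resolvent estimate in every $L^p$ along regularly spaced time sequences with steps $O(1/\lambda)$, and show that the resolvent products on equidistant grids converge strongly to an evolution family. For bounded data, its orbits are the unique bounded weak solutions of a transmission problem, whose interface relations we compute at non-sonic speeds. Examples show that in $L^2$ neither the restriction on the sequences nor the weak notion of solution can be dropped.
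\end{abstract}

\section{Introduction}

Port-Hamiltonian models describe a physical system through its energy and the ports by which it exchanges power. For linear systems on an interval, they lead to matrix tests for the generation of contraction semigroups \cite{JZ}. Diagne and Maschke \cite{DM} extended this way of modeling to two systems of conservation laws separated by a moving interface. For an interface at rest, the semigroup theory was developed in \cite{KMMWs}.

If the interface follows a path $l(\cdot)$, freezing it at $l(t)$ gives a generator $A(t)$, and one arrives at the evolution problem
\begin{equation}\label{eq:EP}
\dot x(t)=A(t)x(t),\quad s<t\le\tau,\qquad x(s)=x_0\in X.
\end{equation}
Kilian, Maschke, Mironchenko and Wirth \cite[Theorem III.2, Corollary III.3]{KMMW} proved that $(A(t))_{t\in[0,\tau]}$ is uniformly quasi-dissipative, and hence Kato-stable, under two assumptions. Their (A1) requires the two energy densities to be $\mathcal C^1$, diagonal, proportional to each other, and equal at $z=0$. Their (A2) requires passive boundary conditions and $r=0$ in the interface relation $f_I=re_I$. They also noted that the domains $D(A(t))$ have no common dense subspace, so that Kato's generation theorem \cite[Chapter 5]{Pazy} does not apply. They left the generation of an evolution family open, even under (A1)--(A2).

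The theory of time-varying port-Hamiltonian systems \cite{AL,JL,Kur} relies on time regularity of the energy density, which a moving jump destroys. Hyperbolic problems with prescribed transmission conditions at a non-characteristic moving interface are treated in \cite{IL}. For uniform motion between homogeneous media, including the regime in which the interface speed lies between the two wave speeds, see \cite{LDMC,Waves}. These works do not settle \eqref{eq:EP}. As we shall see, the transmission conditions selected by the family $(A(t))$ differ from those in $D(A(t))$, and their number changes with the speed.

\textbf{Contribution.}
We remove (A1) and the condition $r=0$, and we obtain an evolution family. Our assumptions, stated in Section~\ref{sec:PH}, are coercive Lipschitz densities, $r\ge0$, passive boundary conditions and $l\in\mathcal C^1$. The interface may reverse infinitely often, and it may reach or exceed the wave speeds. In Section~\ref{sec:stab} we prove Kato's estimate in all $L^p$ for regularly spaced time sequences, and in $L^1$ for all sequences if $l$ is piecewise monotone. In Section~\ref{sec:gen} we show that the resolvent products on equidistant grids converge strongly to an evolution family, which is the sense of generation used by Crandall and Pazy \cite{CP}. Section~\ref{sec:law} makes the resulting interface relations explicit at non-sonic speeds. Section~\ref{sec:ex} shows that Kato-stability in $L^2$ for all sequences is false in this generality, and that classical well-posedness can fail even under (A1)--(A2).

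Several ideas are borrowed. Stability along equidistant times, as a weakening of Kato's condition, appears for Trotter products in \cite{NSZ}. Limit boundary conditions determined by layer profiles are familiar from numerical boundary layers \cite{GS,CG,BC}. We extract the profiles by a two-scale limit in the spirit of \cite{AC}, smooth weak solutions by Friedrichs' method \cite{Fr}, and conclude by the stability--consistency argument of \cite{LR}.

\textbf{Notation.}
We write $X=L^2([a,b],\R^2)$, $\|\cdot\|_p$ for the $L^p$-norm, and $R(\lambda,A)=(\lambda-A)^{-1}$. In operator products, later times stand to the left. One-sided limits are denoted by $y(\ell^\pm)$ and indicator functions by $\one$. A function with a jump at the interface is differentiated on each side separately, and differential inequalities hold almost everywhere. The constant $C$ may change from line to line, but never depends on the step size $h$.

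\section{Port-Hamiltonian Formulation}\label{sec:PH}

Let $a<0<b$, and fix an interface position $\ell\in(a,b)$. The superscript $-$ refers to the medium on the left of $\ell$, and $+$ to the one on the right. We omit it when the side is clear. The conservation laws are
\[
\partial_tx+\partial_z(B^\pm x)=0,\qquad B^\pm=-P_1\cQ^\pm,\qquad P_1=\begin{bmatrix}0&-1\\-1&0\end{bmatrix}.
\]
Put $\cQ_\ell=\one_{[a,\ell)}\cQ^-+\one_{(\ell,b]}\cQ^+$ and $\|x\|_{\cQ_\ell}^2=\frac12\int_a^bx^\top\cQ_\ell x\,dz$. With $e=\cQ_\ell x$, the flux is $F=Bx=(e_2,e_1)$, and the port variables are
\begin{gather*}
f_\partial=\tfrac1{\sqrt2}P_1(e(b)-e(a)),\qquad e_\partial=\tfrac1{\sqrt2}(e(b)+e(a)),\\
f_I=e_2(\ell^+)=e_2(\ell^-),\qquad e_I=e_1(\ell^-)-e_1(\ell^+).
\end{gather*}
Given $r\in\R$ and $W_B\in\R^{2\times4}$, define the linear maps
\[
\Gamma(F^-,F^+)=\begin{bmatrix}F_1^+-F_1^-\\F_1^++r(F_2^+-F_2^-)\end{bmatrix},\qquad
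\Gamma_\partial(F(a),F(b))=W_B\begin{bmatrix}f_\partial\\e_\partial\end{bmatrix}.
\]
Thus $\Gamma(F(\ell^-),F(\ell^+))=0$ says that $e_2$ is continuous and $f_I=re_I$. The following assumptions are in force throughout.
\begin{enumerate}[label=(H\arabic*)]
\item $\cQ^\pm=(q^\pm_{ik})\colon[a,b]\to\R^{2\times2}$ are Lipschitz, symmetric and positive definite.
\item $r\ge0$, $\rank W_B=2$ and $W_B\Sigma W_B^\top\ge0$, where $\Sigma=\left[\begin{smallmatrix}0&I_2\\I_2&0\end{smallmatrix}\right]$.
\item $0<\tau<\infty$ and $l\in\mathcal C^1([0,\tau],(a,b))$.
\end{enumerate}
The port-Hamiltonian operator is $A_\ell x=-(Bx)'$. Its domain consists of all $x$ that are $H^1$ on both sides of $\ell$ and satisfy $\Gamma(F(\ell^-),F(\ell^+))=0$ and $\Gamma_\partial(F(a),F(b))=0$. Under (H1)--(H2), $A_\ell$ generates a contraction semigroup on $(X,\|\cdot\|_{\cQ_\ell})$, see \cite[Theorem 10]{KMMWs}. The family studied in \cite{KMMW} is $A(t)=A_{l(t)}$. For $h>0$ we put $J_h(\ell)=(I-hA_\ell)^{-1}$.

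The matrices $B^\pm$ have the Lipschitz eigenvalues and eigenvectors
\[
c_\rR=q_{12}+\sqrt{q_{11}q_{22}}>0,\quad c_\rL=q_{12}-\sqrt{q_{11}q_{22}}<0,\quad \xi_\rR=(1,Z),\quad\xi_\rL=(1,-Z),
\]
where $Z=\sqrt{q_{11}/q_{22}}$. Let $\pi_\rR,\pi_\rL$ be the dual basis, and write $x_i=\pi_ix$ for $i\in\{\rR,\rL\}$. For any quantity indexed by $\rR,\rL$, the values entering and leaving the interface are
\[
x^\inn=(x_\rR(\ell^-),x_\rL(\ell^+)),\qquad x^\out=(x_\rR(\ell^+),x_\rL(\ell^-)).
\]
The reflection $z\mapsto-z$, $(x_1,x_2)\mapsto(x_1,-x_2)$ preserves (H1) and the interface relations. It exchanges the two sides, and it exchanges $\rR$ with $\rL$.

\begin{lemma}\label{lem:scat}
There are a continuous matrix function $S(\ell)$ and a constant $K_\partial$ such that all $x\in D(A_\ell)$ satisfy
\begin{equation}\label{eq:scat}
x^\out=S(\ell)x^\inn,\qquad |x_\rR(a)|+|x_\rL(b)|\le K_\partial\big(|x_\rL(a)|+|x_\rR(b)|\big).
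\end{equation}
With all coefficients evaluated at $\ell$ and $\gamma=\pi_\rR^-\xi_\rR^+=(Z^-+Z^+)/(2Z^-)$, we have
\begin{equation}\label{eq:gain}
g:=\gamma\,S_{\rR\rR}\,\frac{c_\rR^+}{c_\rR^-}=\frac{r(Z^-+Z^+)}{1+r(Z^-+Z^+)}\in[0,1).
\end{equation}
\end{lemma}

\begin{IEEEproof}
We have $F_1=c_\rR x_\rR+c_\rL x_\rL$ and $F_2=Z(c_\rR x_\rR-c_\rL x_\rL)$. The interface relations therefore give
\[
f_I=\frac{2r\,(Z^-c_\rR^-x_\rR^\inn+Z^+c_\rL^+x_\rL^\inn)}{1+r(Z^-+Z^+)},\qquad
c_\rR^+x_\rR^\out=f_I-c_\rL^+x_\rL^\inn,\qquad c_\rL^-x_\rL^\out=f_I-c_\rR^-x_\rR^\inn.
\]
This defines $S$ and proves \eqref{eq:gain}. Next, apply the dissipativity of $A_\ell$ to functions vanishing near $\ell$. It gives $(F_1F_2)(a)\le(F_1F_2)(b)$ on $\ker\Gamma_\partial$. Since $F_1F_2=Z((c_\rR x_\rR)^2-(c_\rL x_\rL)^2)$, an element of this kernel with $x_\rL(a)=x_\rR(b)=0$ is zero. The inequality in \eqref{eq:scat} follows.
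\end{IEEEproof}

A right-moving wave that is transmitted by the interface, and then overtaken by it, returns to the left medium with its integral multiplied by $g$. The inequality $g<1$, valid for every pair of media, takes the place of (A1).

\section{Stability of the Resolvent Products}\label{sec:stab}

\begin{definition}
The family $(A(t))$ is \emph{Kato-stable} \cite[Section 5.2]{Pazy} if there are $M\ge1$ and $\omega\geq 0$ such that
\begin{equation}\label{eq:kato}
\Big\|\prod_{j=1}^nR(\lambda,A(t_j))\,x\Big\|_p\le\frac{M}{(\lambda-\omega)^n}\|x\|_p,\qquad x\in X\cap L^p,
\end{equation}
holds with $p=2$ for all $\lambda>\omega$ and all sequences $0\le t_1\le\dots\le t_n\le\tau$. Such a sequence is \emph{$(\lambda,\Theta)$-regular} if its steps $\Delta_j=t_{j+1}-t_j$ satisfy
\[
\max_j\Delta_j+\sum_j|\Delta_{j+1}-\Delta_j|\le\Theta/\lambda.
\]
\end{definition}

For example, all equidistant sequences with step at most $\Theta/\lambda$ are $(\lambda,\Theta)$-regular.

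\begin{theorem}\label{thm:stab}
Let (H1)--(H3) hold.
\begin{enumerate}[label=(\roman*)]
\item For every $\Theta>0$ there are $M,\omega$ such that \eqref{eq:kato} holds for all $p\in[1,\infty]$, all $\lambda>\omega$ and all $(\lambda,\Theta)$-regular sequences.
\item If $l$ is piecewise monotone with finitely many pieces, there are $M,\omega$ such that \eqref{eq:kato} holds with $p=1$ for all $\lambda>\omega$ and all sequences.
\end{enumerate}
\end{theorem}

Instead of one norm for the whole family, we use norms that travel with the interface and vary on the scale $h=1/\lambda$. A \emph{weight} is a pair $\psi=(\psi_\rR,\psi_\rL)$ of functions of $\zeta\in\R\setminus\{0\}$ that lie between two positive constants, are Lipschitz on each half-line, and have $\zeta\psi_i'(\zeta)$ bounded. Given a position $\ell$ and a velocity $v\in\R$, freeze all coefficients at $\ell$ and put
\[
c_i=c_i^{\sgn\zeta},\qquad G_{ik}(\zeta,\zeta')=\big|\pi_i^{\sgn\zeta}\xi_k^{\sgn\zeta'}\big|.
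\]
Then $G=I_2$ if $\zeta\zeta'>0$, and always $G_{ii}\ge\frac12$. We call $\psi$ an \emph{$L^\infty$-weight for $(\ell,v)$} if, for $i\in\{\rR,\rL\}$,
\begin{align}
\psi_i(\zeta)+c_i\psi_i'(\zeta)&\ge\textstyle\sum_kG_{ik}(\zeta,\zeta+v)\,\psi_k(\zeta+v),\label{W1}\\
\psi_i^\out&>\textstyle\sum_k|S_{ik}|\,\psi_k^\inn.\label{W2}
\end{align}
We call a weight $w$ an \emph{$L^1$-weight for $(\ell,v)$} if, for $k\in\{\rR,\rL\}$,
\begin{align}
w_k(\zeta)-c_kw_k'(\zeta)&\ge\textstyle\sum_iG_{ik}(\zeta-v,\zeta)\,w_i(\zeta-v),\label{W3}\\
|c_k^\inn|\,w_k^\inn&\ge\textstyle\sum_i|S_{ik}|\,|c_i^\out|\,w_i^\out.\label{W4}
\end{align}
Here ``in'' and ``out'' refer to $\zeta=0$.

Given a weight, choose positive Lipschitz functions $\beta_\rR,\beta_\rL$ on $[a,b]$ that equal $1$ near $\ran(l)$, with $\beta_\rL(a)=\beta_\rR(b)=1$ and with $\beta_\rR(a)=\beta_\rL(b)$ sufficiently large. With $\zeta=(z-\ell)/h$, define
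\[
N^\infty_\ell(f)=\max_i\Big\|\frac{\pi_i^{\sgn\zeta}(z)f(z)}{\beta_i(z)\psi_i(\zeta)}\Big\|_\infty,\qquad
N^1_\ell(f)=\sum_i\int_a^b\frac{w_i(\zeta)}{\beta_i(z)}\,\big|\pi_i^{\sgn\zeta}(z)f(z)\big|\,dz.
\]
These norms are equivalent to $\|\cdot\|_\infty$ and $\|\cdot\|_1$, uniformly in $\ell$ and $h$.

\begin{lemma}\label{lem:step}
Fix a weight and $\bar v>0$. There are $C,h_0>0$ such that the following holds for $h\le h_0$, $\ell\in\ran(l)$ and $|v|\le\bar v$.
\begin{enumerate}[label=(\roman*)]
\item If it is an $L^\infty$-weight for $(\ell,v)$, then $N^\infty_\ell(J_h(\ell)f)\le(1+Ch)N^\infty_{\ell-hv}(f)$ for $f\in L^\infty$.
\item If it is an $L^1$-weight for $(\ell,v)$, then $N^1_{\ell+hv}(J_h(\ell)f)\le(1+Ch)N^1_\ell(f)$ for $f\in X$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Let $y=J_h(\ell)f$, and take components with respect to the position $\ell$. As $c_i$ and $\xi_i$ are Lipschitz, the equation $y+h(By)'=f$ gives
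\begin{equation}\label{eq:res}
|y_i+hc_i(z)y_i'-f_i|\le Ch|y|.
\end{equation}
Evaluating the coefficients in \eqref{W1} and \eqref{W3} at $z$ instead of $\ell$ causes errors $O(h)$. Indeed, $|z-\ell|\,|\psi_i'(\zeta)|=h|\zeta\psi_i'(\zeta)|$, likewise for $w$, and $G\ne I_2$ only where $|z-\ell|\le h\bar v$. On the latter set $\beta_i=1$ if $h$ is small.

(i) Put $\Psi_i(z)=\beta_i(z)\psi_i(\zeta)$, $N=N^\infty_\ell(y)$ and $N_0=N^\infty_{\ell-hv}(f)$. By \eqref{W1}, $\Psi_i+hc_i\Psi_i'$ is bounded below by a positive constant, and $|f_i|\le N_0(\Psi_i+hc_i\Psi_i'+Ch)$. Hence \eqref{eq:res} yields
\[
|y_i+hc_iy_i'|\le N_1(\Psi_i+hc_i\Psi_i'),\qquad N_1=(1+Ch)N_0+ChN.
\]
The inflow endpoints are $a,\ell^+$ for $i=\rR$ and $\ell^-,b$ for $i=\rL$. By \eqref{eq:scat}, \eqref{W2} and the choice of $\beta_i$, there is $\theta<1$ with $|y_i|\le\theta N\Psi_i$ at these points. The functions $u=\max\{N_1,\theta N\}\Psi_i\pm y_i$ thus satisfy $u+hc_iu'\ge0$ and are nonnegative at the inflow endpoints. So they are nonnegative everywhere. This gives $N\le\max\{N_1,\theta N\}$, hence $N\le N_1$, and (i) follows.

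(ii) By \eqref{eq:res}, $|y_k|+hc_k|y_k|'\le|f_k|+Ch|y|$. Multiply by $w_k(\zeta)/\beta_k(z)$, integrate by parts on both sides of $\ell$, and sum over $k$. The terms at $\ell$ add up to
\[
h\sum_k|c_k^\inn|w_k^\inn|y_k^\inn|-h\sum_i|c_i^\out|w_i^\out|y_i^\out|,
\]
which is nonnegative by \eqref{W4}. The terms at $a$ and $b$ have a nonnegative sum by \eqref{eq:scat} and the choice of $\beta_k$. Therefore
\[
\sum_k\int_a^b\beta_k^{-1}\,(w_k-c_kw_k')(\zeta)\,|y_k|\,dz\le N^1_\ell(f)+Ch\|y\|_1.
\]
By \eqref{W3}, the left-hand side is at least $N^1_{\ell+hv}(y)-Ch\|y\|_1$. This proves (ii).
\end{IEEEproof}

To construct weights we need a scalar delay equation. For $c,v>0$ define $\nu=\nu(c,v)\ge0$ by
\[
\int_0^ve^{-\nu\theta}d\theta=\min\{c,v\},\qquad\text{so that}\qquad 1-c\nu=e^{-\nu v}.
\]
For $\phi$ bounded on $(0,v)$ and locally Lipschitz on $(-\infty,0]$, put
\[
\cD\phi(\zeta)=c\phi(\zeta)-\int_0^ve^{-\nu(v-\theta)}\phi(\zeta+\theta)\,d\theta,\qquad\zeta<0.
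\]
Differentiation gives
\begin{equation}\label{eq:D}
(e^{\nu\zeta}\cD\phi)'=e^{\nu\zeta}\big(\phi+c\phi'-\phi(\cdot+v)\big).
\end{equation}

\begin{lemma}\label{lem:delay}
Every bounded measurable $\phi$ on $(0,v)$ has a unique extension with $\cD\phi=0$. It is bounded and Lipschitz on $(-\infty,0)$. If $\phi\ge0$ on $(0,v)$, then the extension is nonnegative and $c\phi(0^-)\le\int_0^v\phi$. If $c>v$, there is $\mu>0$ with $1+c\mu>e^{\mu v}$ and $|\phi|+|\phi'|\le Ce^{\mu\zeta}$ for $\zeta<0$.
\end{lemma}

\begin{IEEEproof}
The equation $\cD\phi=0$ is a linear Volterra equation, so Picard iteration from zero converges to its unique solution. After division by $c$, its kernel is nonnegative with integral at most $1$. The iteration thus preserves the sign and the supremum bound of the data. The Lipschitz bound and the bound at $0^-$ are read off from the equation. If $c>v$, then $\nu=0$, and $\int_0^ve^{\mu\theta}d\theta<c$ for small $\mu>0$. The same argument then bounds $e^{-\mu\zeta}\phi$, and $c\phi'=\phi(\cdot+v)-\phi$ by \eqref{eq:D}.
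\end{IEEEproof}

\begin{lemma}\label{lem:weights}
Every $(\ell_0,v_0)\in(a,b)\times\R$ has a neighborhood whose points have a common $L^1$-weight and a common $L^\infty$-weight.
\end{lemma}

\begin{IEEEproof}
By reflection we may assume $v_0\ge0$. Let $c_*>0$ be a lower bound for all $|c_i^\pm|$.

\emph{Step 1: $v_0=0$.} Let $K\ge1$ bound, for $\ell$ near $\ell_0$, all row and column sums of $G$, of $(|S_{ik}|)$ and of $(|S_{ik}c_i^\out/c_k^\inn|)$. Put $\Lambda=K(5+3K)/c_*$ and
\[
\vartheta(\zeta)=3+3K\one_{\zeta>0}+\int_0^\zeta\big(e^{-|\theta|}+\Lambda\one_{|\theta|\le\delta}\big)\,d\theta,
\]
where $\delta>0$ satisfies $\Lambda\delta\le1$ and $\delta(1+\Lambda)e^{2\delta}\le c_*$. Then $1\le\vartheta\le5+3K$ and $\vartheta(0^+)>K\vartheta(0^-)$. Let $|v|\le\delta$. For $|\zeta|\le\delta$ we have $c_*\vartheta'(\zeta)\ge K\sup\vartheta$. For $|\zeta|>\delta$, the points $\zeta\pm v$ have the sign of $\zeta$, and
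\[
|\vartheta(\zeta\pm v)-\vartheta(\zeta)|\le\delta(1+\Lambda)e^{2\delta}e^{-|\zeta|}\le c_*\vartheta'(\zeta).
\]
Thus $\psi_\rR=w_\rL=\vartheta$ and $\psi_\rL=w_\rR=\vartheta(-\,\cdot)$ satisfy \eqref{W1}--\eqref{W4}.

From now on let $v_0>0$. Write $c^\pm=c_\rR^\pm(\ell_0)$, and use \eqref{eq:gain} to fix $\kappa>1$ with $\kappa^2g(\ell_0)<1$.

\emph{Step 2: the $L^1$-weight.} Let $w_k$ equal a constant $w_k^\pm$ on $\pm\zeta>0$. For every $v\ge0$, \eqref{W3} follows from
\begin{equation}\label{eq:const}
w_k^+\ge\textstyle\sum_i|\pi_i^-\xi_k^+|\,w_i^-.
\end{equation}
Take $w_\rR^-=1$ and $w_\rR^+=\kappa\gamma(\ell_0)$. For $k=\rR$ and $\ell=\ell_0$, conditions \eqref{eq:const} and \eqref{W4} read $\kappa\gamma\ge\gamma+O(w_\rL^-)$ and $1\ge\kappa g+O(w_\rL^-)$. Both hold strictly if $w_\rL^->0$ is small. For $k=\rL$, both hold strictly if $w_\rL^+$ is large. By continuity they persist for $\ell$ near $\ell_0$.

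\emph{Step 3: the $L^\infty$-weight ahead of the interface.} On $\zeta>0$ let $\psi_\rL$ be a small constant $\varepsilon>0$, to be fixed below. If $v_0\le c^+$, let $\psi_\rR=1$ there. Otherwise choose $c^+<c'<\min\{v_0,\kappa c^+\}$, put $\nu=\nu(c',v_0)$, and let
\[
\psi_\rR(\zeta)=(\kappa c^+-c')/v_0+e^{-\nu\zeta}.
\]
In this case $1-c^+\nu>e^{-\nu v_0}$. So in both cases \eqref{W1} holds on $\zeta>0$ for all $(\ell,v)$ near $(\ell_0,v_0)$, and
\[
\psi_\rR(0^+)\ge1,\qquad\int_0^{v_0}\psi_\rR\le\kappa c^+.
\]

\emph{Step 4: the $L^\infty$-weight behind the interface.} Once $\psi_\rR$ is known, \eqref{W1} and \eqref{W2} hold for $i=\rL$ if $\psi_\rL$ is a large constant on $\zeta<0$. It remains to extend $\psi_\rR$ to $\zeta<0$ so that
\begin{gather}
\psi_\rR+c_\rR^-\psi_\rR'\ge\begin{cases}\psi_\rR(\cdot+v)&\text{on }(-\infty,-v),\\ \gamma\,\psi_\rR(\cdot+v)+|\pi_\rR^-\xi_\rL^+|\,\varepsilon&\text{on }(-v,0),\end{cases}\label{eq:back}\\
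S_{\rR\rR}\,\psi_\rR(0^-)+|S_{\rR\rL}|\,\varepsilon<1.\label{eq:back2}
\end{gather}
Apply Lemma~\ref{lem:delay} with $(c,v)=(c^-,v_0)$ and the data $\phi=\kappa\gamma(\ell_0)\psi_\rR$ on $(0,v_0)$. Then $\phi+c^-\phi'=\phi(\cdot+v_0)$ on $\zeta<0$. By \eqref{eq:gain}, at $\ell_0$ we also have
\[
S_{\rR\rR}\,\phi(0^-)\le S_{\rR\rR}\,\kappa^2\gamma c^+/c^-=\kappa^2g<1.
\]
Let $I_0=[-2v_0-1,0)$ and $0<\eta\le1$. On $\zeta<0$ define
\begin{align*}
\psi_\rR&=\phi+\eta\vartheta,&\vartheta&=1+e^{\mu\zeta},&&\text{if }v_0<c^-,\\
\psi_\rR&=\min\{K_1,\phi+\eta\vartheta\},&\vartheta&=\sqrt{1-\zeta},&&\text{if }v_0\ge c^-,
\end{align*}
where $\mu$ comes from Lemma~\ref{lem:delay} and $K_1>\sup_{I_0}(\phi+\vartheta)$. In both cases
\[
\vartheta+c^-\vartheta'>\vartheta(\cdot+v_0)\quad\text{on }(-\infty,-v_0].
\]
In the second case this holds because $\vartheta$ is strictly concave and decreasing. Since $\kappa>1$, we can fix $\eta$ and $\varepsilon$ so small that, at $(\ell_0,v_0)$, condition \eqref{eq:back2} holds and \eqref{eq:back} holds on $I_0$ with a uniform positive margin.

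To the left of $I_0$, inequality \eqref{eq:back} holds for all nearby $(\ell,v)$. In the first case, the margin there is a positive multiple of $e^{\mu\zeta}$, and $|\psi_\rR'|\le Ce^{\mu\zeta}$. In the second case, the margin is uniform on the bounded set where $\psi_\rR<K_1$. On the rest, $\psi_\rR$ is maximal and $\psi_\rR'=0$ almost everywhere.

On $I_0$ we must allow for the displacement of the jump at $\zeta=-v$. To this end, add $\Lambda\int_{-\infty}^\zeta\one_{|\theta+v_0|\le\delta}\,d\theta$ to $\psi_\rR$ on $\zeta<0$, where $\delta<\min\{v_0,\frac12\}$ and $2\Lambda\delta\le1$. The right-hand side of \eqref{eq:back} has a bound independent of $\Lambda$ and $\delta$. Choose $\Lambda$ such that $c_*\Lambda$ exceeds this bound plus the supremum of $|c_\rR^-\psi_\rR'|$ before the modification. Let $|\ell-\ell_0|,|v-v_0|\le\delta$. Then \eqref{eq:back} holds where $|\zeta+v_0|\le\delta$. Elsewhere on $I_0$, the points $\zeta+v$ and $\zeta+v_0$ have the same sign, so both sides of \eqref{eq:back} have changed by $O(\delta)$. The same is true of \eqref{eq:back2}. To the left of $I_0$ the modification does not enter \eqref{eq:back}. Taking $\delta$ small completes the proof.
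\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:stab}]
Let $h=1/\lambda$ be small, so that $R(\lambda,A(t))=hJ_h(l(t))$. By Lemmas~\ref{lem:step} and~\ref{lem:weights} with $v=0$, and by compactness, the single operators $J_h(l(t))$ are uniformly bounded in $L^1$ and $L^\infty$.

(i) The velocities $v_j=(l(t_{j+1})-l(t_j))/h$ equal $\lambda\Delta_j\dot l(\sigma_j)$ for some $\sigma_j\in[t_j,t_{j+1}]$. They are bounded by $\bar v=1+\Theta\|\dot l\|_\infty$. Cover $\ran(l)\times[-\bar v,\bar v]$ by finitely many open neighborhoods from Lemma~\ref{lem:weights}. For $\epsilon>0$, the indices split into at most $n_0=1+(\tau+\Theta)/\epsilon$ consecutive blocks, on each of which $t_j$ and $\lambda\Delta_j$ vary by at most $\epsilon$. Using the uniform continuity of $l,\dot l$ and a Lebesgue number of the cover, we fix $\epsilon$, independently of $\lambda$ and of the sequence, with the following property. As $j$ runs through the interior indices of a block, all pairs $(l(t_j),v_{j-1})$ and $(l(t_j),v_j)$ lie in one neighborhood.

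The estimates of Lemma~\ref{lem:step} then telescope over these indices. The first and last factors of a block, and the changes of norm, cost a constant. Hence there are $C,\omega$ with
\[
\Big\|\prod_{j=1}^nJ_h(l(t_j))\,x\Big\|_p\le C^{n_0}(1+\omega h)^n\|x\|_p,\qquad p\in\{1,\infty\}.
\]
The Riesz--Thorin theorem gives the remaining $p$. Enlarge $\omega$ so that $\lambda>\omega$ makes $h$ small enough. Since $h(1+\omega h)\le(\lambda-\omega)^{-1}$, we obtain \eqref{eq:kato}.

(ii) The weight of Step 2 satisfies \eqref{eq:const} and \eqref{W4} on an interval around $\ell_0$. Let $\ell'\le\ell$ lie in this interval and in $\ran(l)$. Applying \eqref{eq:const} at each $z\in(\ell',\ell)$ gives $N^1_\ell\le N^1_{\ell'}$. Lemma~\ref{lem:step} with $v=0$ then yields $N^1_\ell(J_h(\ell)f)\le(1+Ch)N^1_{\ell'}(f)$. Reflection gives the analogue for $\ell'\ge\ell$. Split $[0,\tau]$ into finitely many pieces on which $l$ is monotone and stays in one such interval, and conclude as in (i).
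\end{IEEEproof}

\section{Generation of an Evolution Family}\label{sec:gen}

For each $h>0$ let $\mathcal G_h$ be any translate of $h\mathbb Z$, and define
\[
U_h(t,s)=\prod_{\sigma\in\mathcal G_h\cap(s,t]}\big(I-hA(\sigma)\big)^{-1},\qquad0\le s\le t\le\tau.
\]
The empty product is $I$. Theorem~\ref{thm:stab} with $\Theta=1$ gives, for small $h$,
\begin{equation}\label{eq:bound}
\|U_h(t,s)x\|_p\le C\|x\|_p,\qquad1\le p\le\infty.
\end{equation}
The limit will be described in terms of stationary layers at the interface.

\begin{definition}
A \emph{profile} for $(\ell,v)$ is a bounded function $\Phi\colon\R\setminus\{0\}\to\R^2$, Lipschitz on each half-line, such that
\begin{equation}\label{eq:profile}
\Phi+B^\pm\Phi'=\Phi(\cdot+v)\ \text{ on }\pm\zeta>0,\qquad\Gamma\big(B^-\Phi(0^-),B^+\Phi(0^+)\big)=0,
\end{equation}
where $B^\pm=B^\pm(\ell)$. The differential equation says that the \emph{relative fluxes}
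\begin{equation}\label{eq:flux}
m^\pm=B^\pm\Phi(\zeta)-\int_\zeta^{\zeta+v}\Phi(\theta)\,d\theta,\qquad\pm\zeta>0,
\end{equation}
are constant. We denote by $\cM(\ell,v)\subset\R^4$ the space of all pairs $(m^-,m^+)$ arising in this way.
\end{definition}

For $s<\tau$ let $I^-(t)=(a,l(t))$, $I^+(t)=(l(t),b)$, and $\Omega^\pm=\{(t,z)\mid s<t<\tau,\ z\in I^\pm(t)\}$. Put $z^-=a$ and $z^+=b$.

\begin{definition}
A function $x\in L^\infty((s,\tau)\times(a,b),\R^2)$ is a \emph{bounded weak solution} with initial value $x_0\in L^\infty$ if there are $m^\pm,F_\partial^\pm\in L^\infty((s,\tau),\R^2)$ such that
\[
\Gamma_\partial(F_\partial^-(t),F_\partial^+(t))=0,\qquad(m^-(t),m^+(t))\in\cM(l(t),\dot l(t))
\]
for almost every $t$, and
\begin{equation}\label{eq:weak}
\iint_{\Omega^\pm}\big(x\,\partial_t\varphi+B^\pm x\,\partial_z\varphi\big)+\int_{I^\pm(s)}x_0\,\varphi(s,\cdot)
=\pm\int_s^\tau\big(F_\partial^\pm\varphi(t,z^\pm)-m^\pm\varphi(t,l(t))\big)\,dt
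\end{equation}
for all $\varphi\in\mathcal C^\infty(\R^2,\R)$ vanishing near $t=\tau$.
\end{definition}

If $x$ is Lipschitz on $\Omega^\pm$, then $F_\partial^\pm=B^\pm x(t,z^\pm)$ and $m^\pm=(B^\pm-\dot l)\,x(t,l(t)^\pm)$.

\begin{theorem}\label{thm:gen}
Let (H1)--(H3) hold.
\begin{enumerate}[label=(\roman*)]
\item For every $x_0\in X$, the limit $U(t,s)x_0=\lim_{h\to0}U_h(t,s)x_0$ exists in $X$, uniformly in $0\le s\le t\le\tau$. It does not depend on the translates $\mathcal G_h$.
\item $U$ is an evolution family: it is strongly continuous in $(t,s)$, $U(s,s)=I$, and $U(t,\sigma)U(\sigma,s)=U(t,s)$ for $s\le\sigma\le t$.
\item For $x_0\in L^\infty$ and $s<\tau$, the orbit $U(\cdot,s)x_0$ is the unique bounded weak solution with initial value $x_0$.
\item Every classical solution of \eqref{eq:EP}, that is, every solution $x\in\mathcal C^1([s,\tau],X)$ with $x(t)\in D(A(t))$, equals $U(\cdot,s)x_0$.
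\end{enumerate}
\end{theorem}

We first obtain a weak solution by compactness, and then show that the products converge strongly to any weak solution. In both arguments, $t_0\le s<t_1<t_2<\cdots$ are consecutive points of $\mathcal G_h$, and $l$ is extended as a $\mathcal C^1$ function slightly to the left of $0$. We write $l_j=l(t_j)$ and $v_j=(l_j-l_{j-1})/h$. Note that $\max_j|v_j-\dot l(t_j)|\to0$ as $h\to0$.

\begin{lemma}\label{lem:exist}
For every $x_0\in L^\infty$ and $s<\tau$ there is a bounded weak solution.
\end{lemma}

\begin{IEEEproof}
Let $x^0=x_0$ and $x^j=J_h(l_j)x^{j-1}$. The flux $F^j$ of $x^j$ satisfies $h(F^j)'=x^{j-1}-x^j$. Extend $x^j$ by zero outside $[a,b]$, and put
\[
\Phi^j(\zeta)=x^j(l_j+h\zeta),\qquad m_j^\pm=F^j(l_j^\pm)-\int_0^{v_j}\Phi^{j-1}.
\]
Regard $x^j$, $\Phi^j$, $m_j^\pm$ and $F^j(z^\pm)$ as step functions of $t$, constant on $[t_j,t_{j+1})$ for $j\ge1$ and zero before $t_1$. They are uniformly bounded by \eqref{eq:bound}. Along a sequence $h\to0$ they have weak-$*$ limits $x$, $\Phi$, $m^\pm$ and $F_\partial^\pm$. By linearity, $\Gamma_\partial(F_\partial^-,F_\partial^+)=0$.

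With $\varphi_j=\varphi(t_j,\cdot)$, integration by parts gives
\[
\int_{I^\pm(t_j)}x^j\varphi_j-\int_{I^\pm(t_{j-1})}x^{j-1}\varphi_j
=h\int_{I^\pm(t_j)}F^j\varphi_j'\mp h\big(F^j(z^\pm)\varphi_j(z^\pm)-m_j^\pm\varphi_j(l_j)\big)+O(h^2).
\]
Summing by parts in $j$ and passing to the limit proves \eqref{eq:weak}.

Next, integrate $h(F^j)'=x^{j-1}-x^j$ from $l_j^\pm$ to $l_j+h\zeta$. For $\pm\zeta>0$ in a bounded set and small $h$, this gives
\[
B^\pm(l_j+h\zeta)\,\Phi^j(\zeta)=m_j^\pm+\int_0^{\zeta+v_j}\Phi^{j-1}-\int_0^\zeta\Phi^j.
\]
A time shift by $h$ does not alter a weak-$*$ limit, and $l_j,v_j$ converge uniformly to $l,\dot l$. So for almost every $t$, the function $\Phi(t,\cdot)$ satisfies \eqref{eq:flux} with $(\ell,v)=(l(t),\dot l(t))$ and $m^\pm=m^\pm(t)$. In particular, it is Lipschitz on each half-line. Finally, $B^\pm\Phi(t,0^\pm)=m^\pm(t)+\int_0^{\dot l(t)}\Phi(t,\cdot)$ is the weak-$*$ limit of $F^j(l_j^\pm)$. As $\Gamma(F^j(l_j^-),F^j(l_j^+))=0$, we conclude that $\Phi(t,\cdot)$ is a profile.
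\end{IEEEproof}

\begin{lemma}\label{lem:flat}
Let $\Phi$ be bounded and Lipschitz on each half-line. If it solves the differential equation in \eqref{eq:profile} on $\pm\zeta>0$, then $\Phi'(\zeta)\to0$ as $\zeta\to\pm\infty$.
\end{lemma}

\begin{IEEEproof}
For $\pm\zeta>|v|$, each component $\phi=\pi_i^\pm\Phi$ satisfies $\phi+c\phi'=\phi(\cdot+v)$ with $c=c_i^\pm\ne0$. Thus $\phi'$ is Lipschitz there, and
\[
(c\phi')^2=\phi(\cdot+v)^2-\phi^2-c(\phi^2)'.
\]
The integrals of the right-hand side over intervals are uniformly bounded. So $\phi'$ is square integrable and uniformly continuous, and hence tends to zero.
\end{IEEEproof}

We also need an estimate for functions outside $D(A_\ell)$. Let $\ell\in\ran(l)$, and let $Y$ be Lipschitz on both sides of $\ell$. Denote by $\delta_\ell(Y)$ the value of $|\Gamma|+|\Gamma_\partial|$ on the traces of $BY$. For small $h$,
\begin{equation}\label{eq:lift}
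\big\|Y-J_h(\ell)\big(Y+h(BY)'\big)\big\|_1\le Ch\,\delta_\ell(Y).
\end{equation}
Indeed, $\Gamma$ and $\Gamma_\partial$ are onto. So there is $Y_0$, with $BY_0$ piecewise linear and supported within distance $h$ of $\{a,\ell,b\}$, such that $Y-Y_0\in D(A_\ell)$ and $\|Y_0\|_1+h\|(BY_0)'\|_1\le Ch\,\delta_\ell(Y)$. The left-hand side of \eqref{eq:lift} does not change if $Y$ is replaced by $Y_0$, and $J_h(\ell)$ is uniformly bounded in $L^1$.

\begin{lemma}\label{lem:conv}
Every bounded weak solution $x$ has a representative in $\mathcal C([s,\tau],L^1)$, and
\[
\lim_{h\to0}\ \sup_{s\le t\le\tau}\|U_h(t,s)x_0-x(t)\|_1=0.
\]
\end{lemma}

\begin{IEEEproof}
Fix $\eta>0$, and write $\mathcal L^\pm y=\partial_ty+\partial_z(B^\pm y)$.

\emph{Step 1: smoothing.} We claim that there are $y^\pm\in\mathcal C^\infty(\R^2,\R^2)$ for which each of the following functions has $L^1$-norm at most $\eta$:
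\begin{equation}\label{eq:small}
\begin{gathered}
y^\pm-x\ \text{ and }\ \mathcal L^\pm y^\pm\ \text{ on }\Omega^\pm,\qquad y^\pm(s,\cdot)-x_0\ \text{ on }I^\pm(s),\\
B^\pm y^\pm(t,z^\pm)-F_\partial^\pm(t)\ \text{ and }\ d^\pm(t):=m^\pm(t)-(B^\pm-\dot l)\,y^\pm(t,l(t))\ \text{ on }(s,\tau).
\end{gathered}
\end{equation}
We omit the sign $\pm$. As $\Omega$ is a Lipschitz domain, its closure has a finite open cover $(O_k)$ with open truncated cones $C_k$ such that $(\overline\Omega\cap O_k)+C_k\subset\Omega$. Take a subordinate smooth partition of unity $(\theta_k)$, and mollifiers $\rho_{k,n}$ of scale $1/n$ with compact support in $-C_k$. Put $y_n=\sum_k\theta_k\,\rho_{k,n}*(\one_\Omega x)$. These functions are uniformly bounded and converge to $x$ in $L^2(\Omega)$. Since $\mathcal Lx=0$ in $\Omega$, on $\Omega\cap O_k$ we have
\[
\mathcal L(\rho_{k,n}*x)(q)=B'\,(\rho_{k,n}*x)(q)+\int\partial_z\rho_{k,n}(q-q')\,\big(B(q)-B(q')\big)\,x(q')\,dq'.
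\]
This is uniformly bounded because $B$ is Lipschitz. Hence $\mathcal Ly_n\to0$ weakly in $L^2(\Omega)$. By Green's formula and \eqref{eq:weak}, the bounded traces $y_n(s,\cdot)$, $By_n(t,z^\pm)$ and $(B-\dot l)y_n(t,l(t))$ converge weakly in $L^2$ to $x_0$, $F_\partial$ and $m$. By Mazur's lemma in the product space, a convex combination of the $y_n$ satisfies \eqref{eq:small}.

\emph{Step 2: a corrector at the interface.} Put $\bar y(t,\zeta)=y^\pm(t,l(t))$ for $\pm\zeta>0$. Let $\mathcal V$ be the space of $\R^2$-valued functions of $\zeta$ with bounded support that are Lipschitz on each half-line. For $V\in\mathcal V$, let $\Psi=\bar y(t,\cdot)+V$ and $B^\pm=B^\pm(l(t))$, and define
\[
E(t,V)=\big\|\Psi+B\Psi'-\Psi(\cdot+\dot l(t))\big\|_{L^1(\R)}+\big|\Gamma\big(B^-\Psi(0^-),B^+\Psi(0^+)\big)\big|.
\]
This is finite, continuous in $t$ and convex in $V$. We claim that
\begin{equation}\label{eq:cost}
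E_*(t):=\inf_{V\in\mathcal V}E(t,V)\le|d^-(t)|+|d^+(t)|\quad\text{for almost every }t.
\end{equation}
Let $v=\dot l(t)$, let $\Phi$ be a profile with relative fluxes $m^\pm(t)$, and put $W=\Phi-\bar y(t,\cdot)$. Let $\chi$ be smooth and even, equal to $1$ on $[0,1]$, decreasing on $[1,2]$ and zero beyond. Take $V=\chi_nW$ with $\chi_n=\chi(\cdot/n)$ and $n$ large. Then $\Psi=\Phi$ on $[-n,n]$, so the $\Gamma$-term vanishes. The function inside the $L^1$-norm is supported in $n-|v|\le|\zeta|\le2n+|v|$, and there it equals
\[
\chi_n'BW-\big(\chi_n(\cdot+v)-\chi_n\big)W(\cdot+v)=\chi_n'\big(BW-vW(\cdot+v)\big)+O(n^{-2}).
\]
By Lemma~\ref{lem:flat} and \eqref{eq:flux}, $BW-vW(\cdot+v)\to d^\pm(t)$ at $\pm\infty$. Letting $n\to\infty$ proves \eqref{eq:cost}.

The function $E_*$ is bounded and upper semicontinuous. So there is a continuous $\bar E>E_*$ with $\int_s^\tau\bar E\le3\eta$. Each point of $[s,\tau]$ has a neighborhood on which $E(\cdot,V)<\bar E$ for one fixed $V\in\mathcal V$. A smooth partition of unity $(\theta_k)$ in $t$ and convexity give a finite sum $V(t)=\sum_k\theta_k(t)V_k$, with $V_k\in\mathcal V$, such that
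\begin{equation}\label{eq:cost2}
\int_s^\tau E(t,V(t))\,dt\le3\eta.
\end{equation}

\emph{Step 3: consistency.} With $\zeta=(z-l_j)/h$, define
\[
Y^j(z)=y^\pm(t_j,z)+V(t_j)(\zeta),\quad z\in I^\pm(t_j),\qquad\Psi^j=\bar y(t_j,\cdot)+V(t_j).
\]
Since $(z-l_{j-1})/h=\zeta+v_j$, Taylor expansion gives
\[
Y^j+h(BY^j)'-Y^{j-1}=h\,\mathcal L^\pm y^\pm(t_j,z)+\big(\Psi^j+B^\pm(l_j)(\Psi^j)'-\Psi^j(\cdot+v_j)\big)(\zeta)+\varrho^j(z).
\]
The remainder $\varrho^j$ is $O(h)$ on an interval of length $O(h)$ around $l_j$, and $O(h^2)$ elsewhere. The functions $\Psi^j$ have uniformly bounded variation, so replacing $v_j$ by $\dot l(t_j)$ changes the $L^1(dz)$-norm by $o(h)$. Together with \eqref{eq:lift}, this yields
\[
\|Y^j-J_h(l_j)Y^{j-1}\|_1\le Ch\,\mathcal R(t_j)+o(h)
\]
uniformly in $j$. Here $C$ does not depend on $\eta$, and
\[
\mathcal R(t)=\sum_\pm\|\mathcal L^\pm y^\pm(t,\cdot)\|_{L^1(I^\pm(t))}+E(t,V(t))+\big|\Gamma_\partial\big(B^-y^-(t,a),B^+y^+(t,b)\big)\big|.
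\]
The function $\mathcal R$ is continuous, and $\int_s^\tau\mathcal R\le C\eta$ by \eqref{eq:small} and \eqref{eq:cost2}.

Let $y\in\mathcal C([s,\tau],L^1)$ equal $y^\pm$ on $I^\pm(t)$. Then $\|Y^j-y(t)\|_1=O(h)$ for $|t-t_j|\le h$, and $\|y(s)-x_0\|_1\le2\eta$. Summing the one-step errors by means of \eqref{eq:bound}, we find
\[
\limsup_{h\to0}\ \sup_{s\le t\le\tau}\|U_h(t,s)x_0-y(t)\|_1\le C\eta.
\]
As $\eta$ is arbitrary, $U_h(\cdot,s)x_0$ is uniformly Cauchy in $L^1$, and its limit is continuous. By \eqref{eq:small} the limit equals $x$ almost everywhere.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:gen}]
Fix $s$ and $x_0\in L^\infty$. Lemmas~\ref{lem:exist} and~\ref{lem:conv} give (iii), as well as convergence in $L^1$, uniformly in $t$, to a limit independent of the grids. By \eqref{eq:bound} and $\|\cdot\|_2^2\le\|\cdot\|_1\|\cdot\|_\infty$, the convergence and the continuity in $t$ also hold in $X$. Both extend to all $x_0\in X$ by density. The algebraic identities in (ii) hold for $U_h$ and pass to the limit.

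If $x_0$ is Lipschitz, then \eqref{eq:lift} gives $\|J_h(\ell)x_0-x_0\|_1\le Ch$. Telescoping and interpolation yield $\|U_h(\sigma,s)x_0-x_0\|_2\le C(\sigma-s+h)^{1/2}$. Therefore
\[
\|U_h(t,s)x_0-U_h(t,\sigma)x_0\|_2\le C(\sigma-s+h)^{1/2},\qquad s\le\sigma\le t.
\]
This estimate, its limit as $h\to0$, and density give uniform convergence and joint continuity in $(t,s)$. Thus (i) and (ii) hold.

For (iv), use grids through $s$. A classical solution satisfies
\[
x(t_j)=J_h(l_j)\big(x(t_j)-h\dot x(t_j)\big)=J_h(l_j)\big(x(t_{j-1})+o(h)\big)
\]
in $X$, uniformly in $j$. Summing these errors with \eqref{eq:bound} proves the claim.
\end{IEEEproof}

In the setting of \cite{KMMW}, we obtain the following.

\begin{corollary}
Let (H3) and the assumptions (A1)--(A2) of \cite{KMMW} hold. Let $\omega$ be the constant of \cite[Theorem III.2]{KMMW}, for which $\langle A(t)x,x\rangle_{\cQ_0}\le\omega\|x\|_{\cQ_0}^2$ on $D(A(t))$. Then $(A(t))$ generates an evolution family in the sense of Theorem~\ref{thm:gen}, and $\|U(t,s)x\|_{\cQ_0}\le e^{\omega(t-s)}\|x\|_{\cQ_0}$.
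\end{corollary}

\begin{IEEEproof}
Assumptions (H1)--(H2) hold, and each factor of $U_h$ has norm at most $(1-\omega h)^{-1}$ on $(X,\|\cdot\|_{\cQ_0})$.
\end{IEEEproof}

\section{The Interface Relations}\label{sec:law}

We now compute $\cM(\ell,v)$ at non-sonic speeds. For $v=0$, profiles are constant on each half-line, and we recover the relations in $D(A_\ell)$. By reflection it remains to treat $v>0$. We write $[x]=x^+-x^-$.

\begin{theorem}\label{thm:law}
Let (H1)--(H2) hold, let $c^\pm=c_\rR^\pm(\ell)$, and let $v>0$ with $v\notin\{c^-,c^+\}$. For $m^\pm\in\R^2$ define the traces $x^\pm=(B^\pm(\ell)-v)^{-1}m^\pm$ and $e^\pm=\cQ^\pm(\ell)x^\pm$, and put
\[
d=r\big(v[x_2]-[e_1]\big)-e_2^+.
\]
Then $(m^-,m^+)\in\cM(\ell,v)$ if and only if the following conditions hold:
\begin{enumerate}[label=(\alph*)]
\item $[e_2]=v[x_1]$.
\item If $v<c^+$, then $d=0$.
\item If $v>c^-$, then $\pi_\rR^-[x]+\sigma d=0$, where, with $\nu^\pm=\nu(c^\pm,v)$,
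\[
\sigma=\frac{\gamma}{c^+(v-c^-)}\int_0^v\big(1-e^{-\nu^-(v-\theta)}\big)e^{-\nu^+\theta}\,d\theta.
\]
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Let $\Phi$ be a bounded solution of the differential equation in \eqref{eq:profile} on $\zeta>0$. Then $u=\pi_i^+\Phi'$ is a $\mathcal C^1$ solution of $u+c_i^+u'=u(\cdot+v)$ on $[0,\infty)$, and it tends to zero by Lemma~\ref{lem:flat}. For any nonzero solution tending to zero, the largest maximum point of $|u|$ is $0$. Indeed, at an interior maximum point $u'=0$, so there is another one at distance $v$ to the right. Such solutions are therefore determined by $u(0)$, and they form a shift-invariant space of dimension at most one. A nonzero element is thus a multiple of $e^{-\nu\zeta}$ with $\nu>0$ and $c_i^+=\int_0^ve^{-\nu\theta}d\theta$. This requires $0<c_i^+<v$. Consequently, the bounded solutions on $\zeta>0$ with relative flux $m^+$ are
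\[
\Phi(\zeta)=x^++\alpha e^{-\nu^+\zeta}\xi_\rR^+,
\]
where $\alpha=0$ if $v<c^+$, and $\alpha\in\R$ is arbitrary if $v>c^+$.

Prescribing $m^-$ in \eqref{eq:flux} determines $\Phi$ uniquely on $\zeta<0$, and
\[
B^+\Phi(0^+)-B^-\Phi(0^-)=m^+-m^-=\big([e_2]-v[x_1],\ [e_1]-v[x_2]\big).
\]
So the condition $\Gamma=0$ is equivalent to (a) together with $\alpha c^+=d$. This accounts for (b).

It remains to decide when $\Phi$ is bounded on $\zeta<0$. There, $\phi=\pi_i^-(\Phi-x^-)$ satisfies
\begin{equation}\label{eq:zero}
c_i^-\phi(\zeta)=\int_0^v\phi(\zeta+\theta)\,d\theta,\qquad\phi+c_i^-\phi'=\phi(\cdot+v).
\end{equation}
For $i=\rL$ we have $c_\rL^-<0$. Variation of constants writes $\phi(\zeta)$ as an average of $\phi(0^-)$ and of the values on $(\zeta+v,v)$, so $\phi$ is bounded. For $i=\rR$ and $v<c^-$, equation \eqref{eq:zero} says $\cD\phi=0$, and $\phi$ is bounded by Lemma~\ref{lem:delay}. For $i=\rR$ and $v>c^-$, the function $e^{\nu^-\zeta}\cD\phi$ is constant by \eqref{eq:D}. As $\nu^->0$, Lemma~\ref{lem:delay} shows that $\phi$ is bounded if and only if $\cD\phi(0^-)=0$. By \eqref{eq:zero} this means
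\[
\int_0^v\big(1-e^{-\nu^-(v-\theta)}\big)\big(\pi_\rR^-[x]+\gamma\alpha e^{-\nu^+\theta}\big)\,d\theta=0,
\]
which is (c).
\end{IEEEproof}

In particular, if the interface is slower than the waves that travel in its direction in both media, the relations are
\[
[e_2]=\dot l\,[x_1],\qquad e_2^{\mathrm{front}}=r\big(\dot l\,[x_2]-[e_1]\big),
\]
where the front is the side into which the interface moves. The first is the Rankine--Hugoniot condition for $x_1$. Between the two wave speeds there is one relation if $c^+<v<c^-$, and there are three if $c^-<v<c^+$.

\section{Two counterexamples}\label{sec:ex}

In both examples $[a,b]=[-2,2]$, $\tau=1$, $l(t)=t/2$, and $W_B$ is any matrix satisfying (H2).

\begin{example}\normalfont
For $p=2$, Theorem~\ref{thm:stab} does not extend to all sequences. Let $\cQ^-=4I_2$, $\cQ^+=I_2$ and $r=1$. Then $Z^\pm=1$, so both media have the same characteristic components, and $S_{\rR\rR}=8/3$. Put $s_j=4^{-j}$, $\ell_1=0$, $\ell_{j+1}=\ell_j+s_j$ and $t_j=2\ell_j$. Start from the state $x$ with $x_\rR=\one_{(-1,0)}$ and $x_\rL=0$.

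Suppose that $x_\rR$ is a constant pulse on $(\ell_j-4s_j,\ell_j)$ and that $x_\rL$ vanishes to the right of $\ell_j$. Then $e^{s_jA(t_j)}$ turns $x_\rR$ into a pulse on $(\ell_j,\ell_{j+1})$ whose height is $8/3$ times as large. The reflected waves stay to the left of $\ell_j$. Since $\sum s_j=1/3$, they never reach the boundary. By induction,
\[
\big\|e^{s_nA(t_n)}\cdots e^{s_1A(t_1)}x\big\|_2\ge(4/3)^n\|x\|_2.
\]
For a Kato-stable family, the norms of these products are at most $Me^{\omega\sum s_j}$ \cite[Theorem 5.2.2]{Pazy}. So this family is not Kato-stable, although it generates an evolution family by Theorem~\ref{thm:gen}.
\end{example}

\begin{example}\normalfont
Even under (A1)--(A2), classical solutions need not exist for a dense set of initial values. Let $\cQ^\pm=I_2$, $r=0$ and $s=0$. A classical solution belongs to $H^1(\Omega^\pm)$, and its distributional time derivative on the whole rectangle lies in $L^2$. Since $\dot l\ne0$, this forces $[x]=0$ on the interface. Together with $x_2(t,l(t)^\pm)=0$, we get $x_\rR(t,l(t)^-)=x_\rL(t,l(t)^+)$. Following the characteristics back to $t=0$ yields
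\[
(x_0)_\rR(-t/2)=(x_0)_\rL(3t/2)\quad\text{for almost every }t\in(0,1).
\]
This confines $x_0$ to a proper closed subspace of $X$.
\end{example}

\section{Conclusions}

For coercive Lipschitz densities, passive boundary conditions, $r\ge0$ and any $\mathcal C^1$ path, the frozen-interface operators generate an evolution family through their resolvent products on equidistant grids. In this sense, the generation question of \cite{KMMW} has a positive answer that needs no relation between the two media and no bound on the speed. The stability behind this result comes from the inequality $g<1$ in \eqref{eq:gain}.

We have not proved convergence along arbitrary partitions or a rate of convergence. In particular, the coefficient $\sigma$ in Theorem~\ref{thm:law}, which matters only if the interface outruns the waves in both media, was derived for equidistant resolvent products and may differ for other approximations.

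\end{document}
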